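\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}_n}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Bgap}{\mathcal{B}_{\mathtt{gap}}}
\newcommand{\Hgap}{\mathcal{H}_{\mathtt{gap}}}
\newcommand{\Hhol}{\mathcal{H}_{\mathtt{hol}}}
\newcommand{\Dgap}{\mathcal{D}_{\mathtt{gap}}}
\newcommand{\Dhol}{\mathcal{D}_{\mathtt{hol}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\half}{\tfrac{1}{2}}
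\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{H\"older versus GAP domes for Lasso:\\ strict inclusion from a single chain of inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of a theorem of Tran, Elvira, Dang and Herzet on safe screening for Lasso: the ``H\"older dome'' lies in the ``GAP dome'', and strictly so if the primal point has a lower cost than zero and the primal-dual couple is not optimal. When the origin is placed at the observation, the constraints defining the two domes become parts of one chain of three inequalities. This chain proves both the inclusion and its strictness. The strictness then needs no formula for a separating point, no case distinction and no further estimate. We also deduce exactly when the two domes coincide.
\end{abstract}

\section{Introduction}

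Many tasks in signal processing and statistics call for approximating an observation $\by\in\RR^m$ with few columns of a dictionary $\bA=[\ba_1,\dots,\ba_n]\in\RR^{m\times n}$. Given $\lambda>0$, Lasso does so by computing
\begin{equation}\label{eq:primal}
\bx^\star\in\operatorname*{arg\,min}_{\bx\in\RR^n}\ P(\bx)\triangleq\half\|\by-\bA\bx\|_2^2+\lambda\|\bx\|_1 .
\end{equation}

\emph{Safe screening}, due to El Ghaoui \textit{et al.}~\cite{elghaoui}, shrinks this problem by certifying that some entries of $\bx^\star$ vanish. The certificate comes from a \emph{safe region}, that is, a set known to contain the dual solution. An inclusion between two such regions ranks the corresponding tests.

Fercoq \textit{et al.}~\cite{fercoq} built two safe regions from the duality gap, the \emph{GAP sphere} and the \emph{GAP dome}. Tran \textit{et al.}~\cite{tran} changed the half-space of the latter and called the outcome the \emph{H\"older dome}. Their main result \cite[Theorem~2]{tran} is that this dome is a subset of the GAP dome, and a proper one under mild hypotheses.

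The same region had appeared as ``dynamic Sasvi'' in the work of Yamada and Yamada~\cite{yamada}, which extends~\cite{liu}. These authors place it in a nonconvex ``moon'' by the Fenchel--Young inequality and rely on~\cite{fercoq} to pass from the moon to the GAP dome, see \cite[Section~4.4]{yamada}. That argument does not give strictness. The later framework~\cite{ryu} compares balls rather than domes. The proof in~\cite{tran} is the only one of the full statement that we know of.\footnote{We were unable to consult the related thesis~\cite{thesis}.}

In this paper, we show that both parts of the theorem can be read from the single chain~\eqref{eq:chain} below. Its first and last links are the definition of the H\"older dome, and its middle link says that a square is nonnegative. The inequality between its two ends is the half-space constraint of the GAP dome. No result of~\cite{fercoq,tran,yamada} is used.

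Sections~\ref{sec:notations} and~\ref{sec:background} fix the notations and the setting. Section~\ref{sec:main} states the results and compares the argument with earlier ones, and Section~\ref{sec:example} works out a planar example. All proofs are in the appendices.

\section{Notations}\label{sec:notations}

Matrices and vectors are written in bold, and sets in calligraphic type. We write $\zero$ for the origin of $\RR^n$, $\bx(i)$ for the $i$th entry of $\bx$, and $\dotp{\cdot}{\cdot}$ for the Euclidean inner product.

\section{Background}\label{sec:background}

This section collects the definitions needed to state the theorem.

\subsection{Dual problem}

Let $\Uset\triangleq\{\bu\in\RR^m:\|\bA^{\mathsf T}\bu\|_\infty\le\lambda\}$. The dual of~\eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\bu^\star=\operatorname*{arg\,max}_{\bu\in\Uset}\ D(\bu)\triangleq\half\|\by\|_2^2-\half\|\by-\bu\|_2^2 ,
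\end{equation}
so $\bu^\star$ is the projection of $\by$ onto the nonempty closed convex set $\Uset$. A couple $(\bx,\bu)\in\RR^n\times\Uset$ is called \emph{feasible}. It is \emph{primal-dual optimal} if $\bx$ solves~\eqref{eq:primal} and $\bu=\bu^\star$. Weak duality states that every feasible couple satisfies
\begin{equation}\label{eq:weak}
\gap(\bx,\bu)\triangleq P(\bx)-D(\bu)\ge0 .
\end{equation}
It follows that a feasible couple which is not optimal has a positive gap. Both standard facts are rederived at the end of Appendix~\ref{app:main}.

\subsection{Safe screening}

If $\mathcal R\subseteq\RR^m$ is a compact set containing $\bu^\star$, the associated test is (see \textit{e.g.}, \cite[Section~2]{fercoq})
\[
\max_{\bv\in\mathcal R}|\dotp{\ba_i}{\bv}|<\lambda\ \Longrightarrow\ \bx^\star(i)=0 .
\]
A safe subset of $\mathcal R$ therefore detects every zero that $\mathcal R$ detects. This motivates the theorem but plays no role in its proof.

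\subsection{GAP regions}

From now on, we fix a feasible couple $(\bx,\bu)$ and omit it from the names of the regions. Let $\Ball$ be the closed ball with diameter $[\by,\bu]$. Its center, its radius and the vector from its center to $\by$ are
\[
\bc=\half(\by+\bu),\quad R=\half\|\by-\bu\|_2,\quad \bg=\half(\by-\bu).
\]
With the parametrization of~\cite{tran}, the GAP dome is $\Dgap\triangleq\Ball\cap\Hgap$, where
\begin{equation}\label{eq:Hgap}
\Hgap\triangleq\{\bv:\dotp{\bg}{\bv-\bc}\le\gap(\bx,\bu)-R^2\}.
\end{equation}
Half-spaces are allowed to have a zero normal vector. The GAP sphere $\Bgap$ is the closed ball with center $\bu$ and radius $\sqrt{2\,\gap(\bx,\bu)}$. It is known~\cite{fercoq,tran}, and checked in Appendix~\ref{app:sphere}, that
\begin{equation}\label{eq:sphere}
\Dgap\subseteq\Bgap .
\end{equation}

\section{The two domes seen from the observation}\label{sec:main}

In this section, we rewrite the two domes so that they can be compared directly. The H\"older dome, denoted $\mathcal D_{\mathtt{new}}$ in~\cite{tran}, is $\Dhol\triangleq\Ball\cap\Hhol$, where
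\begin{equation}\label{eq:Hhol}
\Hhol\triangleq\{\bv:\dotp{\bA\bx}{\bv}\le\lambda\|\bx\|_1\}.
\end{equation}
As noted in~\cite{tran}, H\"older's inequality $\dotp{\bA\bx}{\bv}\le\|\bx\|_1\|\bA^{\mathsf T}\bv\|_\infty$ gives
\begin{equation}\label{eq:holder}
\Uset\subseteq\Hhol .
\end{equation}

We measure positions from $\by$, and we replace the duality gap by the decrease of the primal cost:
\begin{equation}\label{eq:Delta}
\Delta\triangleq P(\zero)-P(\bx)=2R^2-\gap(\bx,\bu).
\end{equation}
The equality holds because~\eqref{eq:dual} reads $D(\bu)=P(\zero)-2R^2$. The next lemma, proved in Appendix~\ref{app:lemma}, shows that both half-spaces then have the same threshold~$\Delta$.

\begin{lemma}\label{lem:forms}
Let $\bv\in\RR^m$ and $\bz=\by-\bv$. Then
\begin{align}
\bv\in\Ball&\iff\half\|\bz\|_2^2\le\dotp{\bg}{\bz},\label{eq:ball}\\
\bv\in\Hgap&\iff\Delta\le\dotp{\bg}{\bz},\label{eq:gap}\\
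\bv\in\Hhol&\iff\Delta\le\dotp{\bA\bx}{\bz}-\half\|\bA\bx\|_2^2.\label{eq:hol}
\end{align}
The inequality in~\eqref{eq:ball} is strict when $\bv$ is interior to $\Ball$.
\end{lemma}

For completeness, we first recall that the H\"older dome is safe. The usual argument is given in Appendix~\ref{app:safe}; the main theorem does not depend on it.

\begin{theorem}[\cite{yamada,tran}]\label{th:safe}
For every feasible couple, $\bu^\star\in\Dhol$.
\end{theorem}

We now come to the main theorem.

\begin{theorem}[{\cite[Theorem~2]{tran}}]\label{th:main}
Every couple $(\bx,\bu)\in\RR^n\times\Uset$ satisfies
\[
\Dhol\subseteq\Dgap .
\]
The two sets differ whenever $P(\bx)<P(\zero)$ and $(\bx,\bu)$ is not primal-dual optimal.
\end{theorem}

The proof, in Appendix~\ref{app:main}, rests on the fact that every point of $\Dhol$ satisfies
\begin{equation}\label{eq:chain}
\boxed{\ \Delta\le\dotp{\bA\bx}{\bz}-\half\|\bA\bx\|_2^2\le\half\|\bz\|_2^2\le\dotp{\bg}{\bz}.\ }
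\end{equation}
The two ends give the inclusion. The last link is strict inside the ball, so $\Dhol$ cannot touch the hyperplane bounding $\Hgap$ there. But this hyperplane does enter the interior of the ball, since the two hypotheses say that the ends $\by$ and $\bu$ of a diameter lie strictly on opposite sides of it.

Let us specify what is inherited and what is saved. The quantity $\Delta$ and the idea of measuring distances from $\by$ come from \cite[Theorem~2]{fercoq}, where $\sqrt{2\max(\Delta,0)}$ is, up to scaling, the inner radius of a safe annulus. The bound $\Delta\le\half\|\bz\|_2^2$ is equivalent to $D(\bv)\le P(\bx)$, which is a step in both~\cite{yamada} and~\cite{tran}. The inclusion thus rests on the same two facts as in~\cite{tran}. There, each is obtained by expanding and estimating an expression involving $D(\bv)$. Here, the translated constraints already fit end to end.

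The main saving concerns strictness, which takes up the larger part of the proof in~\cite{tran}. That proof defines a point $\bu_0$ by a formula and checks that it lies on the hyperplane. It then proves $|\gap(\bx,\bu)-R^2|<R^2$ in two cases to place $\bu_0$ in the ball, and carries out a third estimate to obtain $D(\bu_0)>P(\bx)$. None of these computations is needed here. Although $\bu_0$ is the point where our diameter meets the hyperplane, we use only that this point is interior to the ball. Any other interior point of the ball on the hyperplane would do equally well.

The equality case follows with little more work, see Appendix~\ref{app:equality}.

\begin{corollary}\label{cor:equality}
For a feasible couple, $\Dhol=\Dgap$ if and only if $\gap(\bx,\bu)=0$ or $\Ball\subseteq\Hhol$.
\end{corollary}

\section{Numerical example}\label{sec:example}

This section illustrates the argument on an instance that can be checked by hand. Let $\bA$ be the $2\times2$ identity matrix, $\lambda=1$, $\by=(3,2)$ and $\bu=(1,0)$. Then $\Ball$ is the disc with center $(2,1)$ and radius $\sqrt2$.

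\paragraph{Positive decrease}
For $\bx=(2,0)$, we have $\Delta=2$ and $\gap(\bx,\bu)=2$. The GAP dome is the half-disc $\bv(1)+\bv(2)\le3$, and the H\"older dome is the cap $\bv(1)\le1$. The cap meets the flat side of the half-disc only at $(1,2)$, which lies on the circle. At this point all four terms of~\eqref{eq:chain} equal $2$.

\paragraph{Zero decrease}
For $\bx=(4,0)$, we have $\Delta=0$. The GAP dome is now the whole disc, while the H\"older dome is unchanged. The inclusion is strict although $P(\bx)=P(\zero)$. This case is covered by Corollary~\ref{cor:equality} but not by the strictness condition of Theorem~\ref{th:main}.

\section{Conclusion}

We derived the comparison between the H\"older and GAP domes, including its strict form, from one chain of inequalities. Apart from rewriting the definitions, the proof uses only that a square is nonnegative and that a hyperplane strictly separating the ends of a diameter meets the interior of the ball.

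\appendices

\section{Proofs}

Appendices~\ref{app:lemma} and~\ref{app:main} together form the complete proof of Theorem~\ref{th:main}. Throughout, $\bz=\by-\bv$.

\subsection{Proof of Lemma~\ref{lem:forms}}\label{app:lemma}

Since $\bv-\bc=\bg-\bz$ and $R=\|\bg\|_2$, the ball is given by $\|\bg-\bz\|_2^2\le\|\bg\|_2^2$, with strict inequality in its interior. This is~\eqref{eq:ball}.

By~\eqref{eq:Delta}, the inequality in~\eqref{eq:Hgap} reads $R^2-\dotp{\bg}{\bz}\le R^2-\Delta$. This is~\eqref{eq:gap}.

By the definition of $P$, we have $\lambda\|\bx\|_1=\dotp{\bA\bx}{\by}-\half\|\bA\bx\|_2^2-\Delta$. Substituting this in~\eqref{eq:Hhol} gives~\eqref{eq:hol}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:safe}}\label{app:safe}

By~\eqref{eq:holder}, $\bu^\star\in\Hhol$. For the ball we follow~\cite{liu}. The segment $[\bu^\star,\bu]$ lies in $\Uset$, and the squared distance to $\by$ along it is smallest at $\bu^\star$. Differentiating at this endpoint gives $\dotp{\by-\bu^\star}{\bu-\bu^\star}\le0$. For $\bv=\bu^\star$ this reads $\dotp{\bz}{\bz-2\bg}\le0$, so $\bu^\star\in\Ball$ by~\eqref{eq:ball}. \hfill$\square$

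\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Every $\bv\in\Dhol$ satisfies the chain~\eqref{eq:chain}: its three links are~\eqref{eq:hol}, the inequality $\|\bz-\bA\bx\|_2^2\ge0$, and~\eqref{eq:ball}. Hence $\Delta\le\dotp{\bg}{\bz}$, and $\bv\in\Dgap$ by~\eqref{eq:gap}.

Under the two additional hypotheses, $\Delta$ and $\gap(\bx,\bu)$ are positive, so $0<\Delta<2R^2$ by~\eqref{eq:Delta}. As $\bv$ moves along the diameter from $\by$ to $\bu$, the value of $\dotp{\bg}{\bz}$ goes from $0$ to $2R^2$. It therefore equals $\Delta$ at some interior point of $\Ball$, which belongs to $\Dgap$ by~\eqref{eq:gap}. If this point belonged to $\Dhol$, then~\eqref{eq:chain} would hold with a strict last link and give $\Delta<\Delta$. \hfill$\square$

\smallskip
\emph{Remark.} The standard facts of Section~\ref{sec:background}, used only for the positivity of the gap, also follow from the first paragraph. Indeed, $\bu\in\Dhol$ by~\eqref{eq:holder}, and~\eqref{eq:chain} at $\bv=\bu$ gives $\Delta\le2R^2$, which is~\eqref{eq:weak}. If $\gap(\bx,\bu)=0$, then~\eqref{eq:weak} yields $P(\bx')\ge D(\bu)=P(\bx)\ge D(\bu')$ for every feasible $(\bx',\bu')$, so $(\bx,\bu)$ is optimal.

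\subsection{Proof of Corollary~\ref{cor:equality}}\label{app:equality}

If $\Ball\subseteq\Hhol$, then $\Ball=\Dhol\subseteq\Dgap\subseteq\Ball$. If $\gap(\bx,\bu)=0$, then $\bu\in\Dhol\subseteq\Dgap\subseteq\Bgap=\{\bu\}$ by~\eqref{eq:holder} and~\eqref{eq:sphere}.

Conversely, suppose that the domes coincide and the gap is positive. The second paragraph of Appendix~\ref{app:main} rules out $\Delta>0$. Every $\bv\in\Ball$ thus satisfies $\Delta\le0\le\dotp{\bg}{\bz}$ by~\eqref{eq:ball}. Hence $\Ball=\Dgap=\Dhol\subseteq\Hhol$. \hfill$\square$

\section{Proof of~\eqref{eq:sphere}}\label{app:sphere}

Let $\bv\in\Dgap$. Since $\bv-\bu=2\bg-\bz$, relations~\eqref{eq:ball}, \eqref{eq:gap} and~\eqref{eq:Delta} give in turn
\begin{align*}
\half\|\bv-\bu\|_2^2&=2R^2-2\dotp{\bg}{\bz}+\half\|\bz\|_2^2\\
&\le2R^2-\dotp{\bg}{\bz}\le2R^2-\Delta=\gap(\bx,\bu).
\end{align*}
Thus $\bv\in\Bgap$. \hfill$\square$

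\end{document}
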